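# False and True Convergence of Quasi-Gauss-Newton Methods for Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Quasi-Gauss-Newton methods use a rank-one updated Jacobian and one function value per step. We analyze them for least-squares problems with a locally Lipschitz Jacobian. Consider a solution with small nonzero residual, where the Jacobian has full rank and its two smallest singular values are simple. From most sufficiently accurate starting data, both Broyden's update and the convex update of Kim and Tewarson lead to a point that is not stationary. We then add a mean-zero random vector to the update direction, with a provision for exact zeros. For small residuals and accurate starting data, the new method converges to the solution with high probability. The rate is R-linear, and Q-superlinear at zero residual. For residuals of any size and a bounded level set, a damped version almost surely has a stationary limit point. Neither version evaluates the function anywhere except at its own trial steps.

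## 1. INTRODUCTION

We are concerned with the problem

$$\text{minimize } \phi(x)=\tfrac12|f(x)|^2,\qquad f:R^n\to R^m,\quad m\ge n, \tag{1}$$

when values of $f$ are available but its Jacobian $J$ is not. Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will be the Frobenius norm. A Quasi-Gauss-Newton (QGN) method keeps an approximation $B_k$ to the Jacobian and, with $f_k=f(x_k)$, takes the step

$$B_k^\top B_ks_k=-B_k^\top f_k,\qquad x_{k+1}=x_k+s_k. \tag{2}$$

Wang and Tewarson [1] used (2) with Broyden's update [3]. Kim and Tewarson [2] used a convex combination of two updates and studied the convergence of both methods. These papers treat $m=n$, where (2) reduces to $B_ks_k=-f_k$.

The normal equations become essential when $m>n$ and the optimal residual is nonzero. The iteration is then at rest wherever $B^\top f=0$, whereas a solution requires $J^\top f=0$. The classical theory [4,5] makes $B_k$ accurate only along the steps, which does not close this gap.

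The danger is well known, and the usual remedy is to spend evaluations on other directions. Examples are Powell's special steps [6], the coordinate refreshes of the secant Levenberg-Marquardt method [7], and the geometry steps of derivative-free Gauss-Newton methods [8]. For a class of interpolation methods, Scheinberg and Toint [9] showed that geometry steps can be reduced but not simply omitted. The randomized Broyden method of [10] uses Jacobian-vector products. Liu and Luo [11] give locally convergent randomized QGN methods designed to avoid an accurate initial Jacobian and an exact Gram matrix. We know of no earlier convergence theorem at nonzero residual for a Broyden-type method that uses only the values of $f$ at its own steps.

We prove three results. The first two concern a solution with small residual and a Lipschitz Jacobian of full rank.

- The methods of [1,2] converge to a wrong point from most sufficiently accurate starting data, if the residual is nonzero and the two smallest singular values of the Jacobian are simple (Theorem 3.1).
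- A random perturbation of the update direction restores local convergence to the solution, with high probability and at a linear rate (Theorem 3.4).
- With damping, the gradient tends to zero along a subsequence almost surely, for any residual, if the level set is bounded and $J$ is locally Lipschitz (Theorem 3.5).

The last two results require a nonzero first step. We use the Frobenius-norm argument of [4] and the superlinear convergence argument of [5]. That noise can exclude unstable limits is familiar from stochastic approximation [12]. Here, however, the size of the noise is set by the secant error and has no a priori lower bound. The main task is to show that it amplifies itself near a false limit. We do not use the convergence estimates of [2].

### Jacobian Approximations

For a nonzero step $s_k$, put

$$h_k=|s_k|,\quad d_k=\frac{s_k}{h_k},\quad r_k=f_k+B_ks_k,\quad u_k=f(x_k+s_k)-r_k,\quad w_k=\frac{u_k}{h_k}.$$

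Thus $w_k=(\bar J_k-B_k)d_k$, where $\bar J_k$ is the mean of $J$ along the step. Write $G_k=\nabla\phi(x_k)$ and $g_k=B_k^\top f_k$. Where $f$ is bounded and $J$ is Lipschitz,

$$w_k^\top f_k=(G_k-g_k)^\top d_k+O(h_k). \tag{3}$$

With $M_k=B_k^\top B_k$, the updates of [1,2] are

$$B_{k+1}=B_k+w_k\,v(d_k,M_k)^\top,\qquad v(d,M)=\tau d+(1-\tau)\frac{Md}{d^\top Md}. \tag{4}$$

Broyden's update has $\tau=1$. The convex update has $\tau=1-(d^\top Md)^2/|Md|^2$.

## 2. QUASI-GAUSS-NEWTON METHODS

Both the failure and its remedy come from one identity.

LEMMA 2.1. *If the step is given by* (2) *and $B_{k+1}=B_k+w_kv^\top$, then*

$$g_{k+1}=B_k^\top u_k+(w_k^\top f_{k+1})\,v.$$

PROOF. We have $f_{k+1}=r_k+u_k$ and $B_k^\top r_k=0$. ∎

The first term is $O(|w_k|h_k)$, while the second can be as large as $|w_k||f_{k+1}|$. At a nonzero residual, the update vector can therefore determine the direction of the next step.

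### A Method Using a Random Update

Fix any $\theta\in(0,1)$. Let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed in the ball $|\xi|\le\theta$ of $R^n$.

ALGORITHM 2.2. Given $x_0,B_0$ with $B_0^\top f_0\ne0$, do for $k=0,1,\dots$:

1. Take the step (2). Stop if $f_{k+1}=0$.
2. Call the step *degenerate* if $u_k^\top f_{k+1}=0$, or if $r_k\ne0$ and $u_k^\top r_k=0$. Put $\tilde w_k=h_kf_{k+1}/|f_{k+1}|$ for a degenerate step, and $\tilde w_k=w_k$ otherwise.
3. Put $\bar B_{k+1}=B_k+w_kd_k^\top$ and $B_{k+1}=\bar B_{k+1}+\tilde w_k\xi_k^\top$.

Unless an inner product vanishes exactly, the update is

$$B_{k+1}=B_k+w_k(d_k+\xi_k)^\top .$$

Its mean is Broyden's update, and it satisfies the secant equation in the mean. It changes $B_k^\top B_k$ by rank at most two, so the $LDL^\top$ factors can be updated by [13], as in [1,2]. An iteration costs $O(mn)$ operations.

### A Damped Method

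The next algorithm starts from the Levenberg-Marquardt parameter $|f_k|$ of [14]. The integer $j_k$ counts consecutive rejections.

ALGORITHM 2.3. Given $x_0,B_0$ with $B_0^\top f_0\ne0$, and $R\ge\|B_0\|$, put $\bar B_0=B_0$, $j_0=0$, $\mu_0=|f_0|$. Do for $k=0,1,\dots$:

1. Solve $M_ks_k=-B_k^\top f_k$, where now $M_k=\bar B_k^\top\bar B_k+\mu_kI$.
2. If $\phi(x_k+s_k)\le\phi(x_k)-\frac14s_k^\top M_ks_k$, accept $x_{k+1}=x_k+s_k$. Otherwise put $x_{k+1}=x_k$. Stop if $f_{k+1}=0$.
3. Form $\bar B_{k+1}$ and $\tilde w_k$ as above, calling the step degenerate only if $u_k^\top f_{k+1}=0$. Put $b_k=\max\{1,(\|\bar B_{k+1}\|+|\tilde w_k|)/R\}$.
4. After acceptance, divide $\bar B_{k+1}$ and $\tilde w_k$ by $b_k$, and put $j_{k+1}=0$, $\mu_{k+1}=|f_{k+1}|$. After rejection, put $j_{k+1}=j_k+1$, $\mu_{k+1}=2^{j_{k+1}}b_k^2|f_{k+1}|$.
5. Put $B_{k+1}=\bar B_{k+1}+\tilde w_k\xi_k^\top$.

In both algorithms,

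$$g_{k+1}=p_k+\beta_k\xi_k,\qquad p_k=\bar B_{k+1}^\top f_{k+1},\qquad \beta_k=\tilde w_k^\top f_{k+1}\ne0. \tag{5}$$

In particular, the steps are almost surely nonzero.

## 3. CONVERGENCE ANALYSIS

The letters $C,c$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. The local results use the following hypothesis.

**(H)** On the open unit ball about $x^*$, $f$ is differentiable and $\|J(x)-J(y)\|\le\gamma|x-y|$. The matrix $J_*=J(x^*)$ has rank $n$, and $J_*^\top r_*=0$, where $r_*=f(x^*)$.

Put $\rho=|r_*|$, $A=J_*^\top J_*$ and $e_k=x_k-x^*$. Since $\nabla\phi(x^*+e)=Ae+O((\rho+|e|)|e|)$, for small $\rho$ the point $x^*$ is a strict local minimizer and the only stationary point in a fixed neighborhood. Starting data are *$\delta$-accurate* if $|e_0|\le\delta$ and $\|B_0-J_*\|\le\delta$.

### Convergence of the Deterministic QGN Methods

THEOREM 3.1. (FALSE CONVERGENCE). *Assume* (H)*, let $n\ge2$, and let the two smallest eigenvalues of $A$ be simple. Use* (2) *with either update in* (4)*. For each $\varepsilon>0$ there is $\varepsilon_0=\varepsilon_0(\varepsilon,J_*,\gamma)>0$ with the following property. If $0<\rho\le\varepsilon_0$ and $0<\delta\le\varepsilon_0\rho$, then for all $\delta$-accurate data outside a set of relative volume $\varepsilon$, the iterates converge to a nonstationary point $x_\infty$, and*

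$$|x_\infty-x^*|\ge\varepsilon_0\rho\delta .$$

*For these data, the convergence is R-linear with Broyden's update, while $h_k\asymp k^{-3/2}$ as $k\to\infty$ with the convex update.*

PROOF. Use as coordinates orthonormal eigenvectors $a_i$ of $A$, with eigenvalues $\lambda_1<\lambda_2<\lambda_3\le\cdots$. Terms with index at least 3 are absent if $n=2$. Put $\hat r=r_*/\rho$, $\hat e=e_0/\delta$ and $X_k=(B_k-J_*)/\delta$, and regard $\hat e$ and $X_0$ as independent and uniform in their unit balls.

Fix $\hat e$ with nonzero first and second coordinates. By Fatou's lemma, it suffices to bound the conditional probability of failure by $\varepsilon/2$ for small $\varepsilon_0$. Constants may depend on $\hat e$, but not on $f$ or $\delta$.

*Basic estimates.* Changing the signs of both $d_k$ and $w_k$ does not affect (4), so we choose these signs freely. Put $\beta_k=w_k^\top f_{k+1}$. We have

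$$e_{k+1}=-M_k^{-1}\left[(B_k-J_*)^\top r_*+B_k^\top(f_k-r_*-B_ke_k)\right].$$

Hence, as long as the $X_k$ stay bounded,

$$e_k=O(\rho\delta),\qquad f_k=\rho(\hat r+O(\delta))\qquad(k\ge1). \tag{6}$$

Let $\Phi(d,M)$ be the unit vector along $M^{-1}v(d,M)$. By Lemma 2.1, if $\chi_k=|w_k|(1+h_k/|\beta_k|)$ is small, then

$$h_{k+1}\asymp|\beta_k|,\qquad d_{k+1}=\Phi(d_k,M_k)+O(\chi_k). \tag{7}$$

The secant equation $B_{k+1}d_k=\bar J_kd_k$ gives, for $k\ge1$,

$$w_{k+1}=-\delta\,(X_{k+1}+O(\rho))(d_{k+1}-d_k)+O(h_k+h_{k+1}). \tag{8}$$

*A model iteration.* Put $\hat d_0=\hat e/|\hat e|$, $\hat d_{k+1}=\Phi(\hat d_k,A)$ and $\hat v_k=v(\hat d_k,A)$, with weights $\hat\tau_k$. Up to normalization, $\Phi(\cdot,A)$ multiplies the $i$th coordinate by the positive number $1-\tau+\tau\,d^\top Ad/\lambda_i$. So if $\lambda_i<\lambda_j$, the ratio of coordinate $j$ to coordinate $i$ is multiplied by a factor between $e^{-C\tau}$ and $e^{-c\tau}$.

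The ratios to the first coordinate are monotone, so $\sum|\hat d_{k+1}-\hat d_k|<\infty$. All $\hat\tau_k$ are positive. If their sum were finite, the limit of $\hat d_k$ would have nonzero first and second coordinates, and $\hat\tau_k$ would have a positive limit. This contradiction shows that $\sum\hat\tau_k=\infty$. Therefore $\hat d_k\to\pm a_1$, and coordinates $3,\dots,n$ become negligible relative to the second.

Define

$$b=\delta^{-1}\int_0^1(J(x^*+te_0)-J_*)\hat d_0\,dt .$$

Then $|b|\le\gamma$, and $b$ does not depend on $X_0$. Put

$$\hat X_0=X_0,\quad \hat w_0=b-X_0\hat d_0,\quad \hat w_k=-\hat X_k\hat d_k\ \ (k\ge1),\quad \hat X_{k+1}=\hat X_k+\hat w_k\hat v_k^\top .$$

Apart from the term $b$, each row is transformed by $P_k=I-\hat v_k\hat d_k^\top$. Corresponding coordinates of $\hat v_k$ and $\hat d_{k-1}$ have the same sign, so $\hat v_k^\top\hat d_{k-1}>0$. Thus $P_k$ maps $\hat d_{k-1}^\perp$ bijectively onto $\hat d_k^\perp$. On that hyperplane it differs from the identity by $O(|\hat d_k-\hat d_{k-1}|)$, which is summable. Consequently $P_k\cdots P_0$ converges to a map onto $a_1^\perp$, and $\hat X_k\to\hat X_\infty$ uniformly in $X_0$ and $b$.

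Consecutive $\hat d_k$ are not parallel. It follows that $\hat r^\top\hat X_\infty a_2$ and all the $\hat r^\top\hat w_k$ are nonconstant affine functions of $X_0^\top\hat r$, with linear parts independent of $f$ and $\delta$. The vector $X_0^\top\hat r$ has a fixed bounded density. Choose $c_1\in(0,1)$ so that

$$|\hat r^\top\hat X_\infty a_2|\ge c_1$$

except with probability $\varepsilon/4$.

For any fixed $k_0$, discarding a further probability $\varepsilon/4$ bounds $|\hat r^\top\hat w_k|$ away from zero for $k\le k_0$. Induction with (6) and (7) then gives $\chi_k=O(\delta/\rho)$ and

$$(d_k,\ X_k,\ w_k/\delta)-(\hat d_k,\ \hat X_k,\ \hat w_k)\to0\qquad(k\le k_0), \tag{9}$$

uniformly as $\varepsilon_0\to0$.

*A trapping region.* Let $\psi_k$ be the component of $d_k$ orthogonal to the lowest eigenvector of $M_k$, and let $\Pi$ project onto $a_3,\dots,a_n$. Put

$$y_k=|a_2^\top\psi_k|,\qquad \ell_k=\tau_ky_k,\qquad L=I-\lambda_1A^{-1},\qquad \kappa_i=1-\lambda_1/\lambda_i .$$

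From $(d^\top Md)M^{-1}v=d-\tau(I-(d^\top Md)M^{-1})d$ we obtain

$$\Phi(d_k,M_k)-d_k=-\tau_k\left[L\psi_k+O\big((|\psi_k|+\delta)|\psi_k|\big)\right]. \tag{10}$$

For the convex update, $\tau_k\asymp|\psi_k|^2$ when $\psi_k$ is small.

Choose, in this order, $\eta$ small, $K$ large, $k_0$ large and $\varepsilon_0$ small. The $o(\cdot)$ terms below are made uniformly small by the last two choices. We claim that for all $k\ge k_0$,

$$\|X_k-\hat X_\infty\|\le c_1/2,\qquad 0<y_k\le y_{k_0},\qquad |\Pi\psi_k|\le\eta y_k, \tag{11}$$

$$|w_k|\le K\delta\ell_k,\qquad h_k\le K^2\rho\delta\ell_k,\qquad |\beta_k|\ge\rho\delta\ell_k/K. \tag{12}$$

Assume this up to $k$. Since $a_1^\top\psi_k=O(\delta|\psi_k|)$, we have $|\psi_k|\asymp y_k$. By (12), both $\chi_k$ and $M_{k+1}-M_k$ are $o(\ell_k)$. So (7) and (10) give

$$d_{k+1}-d_k=-\tau_kL\psi_k+o(\ell_k), \tag{13}$$

and the same formula holds for $\psi_{k+1}-\psi_k$. Hence

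$$y_{k+1}=(1-\tau_k\kappa_2)y_k+o(\ell_k),\qquad |\Pi\psi_{k+1}|\le(1-\tau_k\kappa_3)\eta y_k+o(\ell_k).$$

Since $0<\kappa_2<\kappa_3<1$, the last two conditions in (11) persist. Also $\ell_{k+1}\asymp\ell_k$ and $\sum_{i=k_0}^k\ell_i\le Cy_{k_0}$. The total change in $X$ after $k_0$ is thus at most $CKy_{k_0}$, which preserves the first condition.

Next, $h_{k+1}\le C\rho|w_k|\le CK\rho\delta\ell_k$, so $h_k+h_{k+1}=o(\delta\ell_k)$. By (6), (8) and (13),

$$|w_{k+1}|\le C\delta\ell_k,\qquad |\beta_{k+1}|\ge\rho\delta\ell_k\left(\kappa_2c_1/2-C\eta-o(1)\right). \tag{14}$$

Here $C$ is independent of $K$, so (12) persists.

To start the induction, note that (9) and (10) give (11) at $k_0$. They also give (13), the bound on $X_k$ and the bound on $\Pi\psi_k$ at $k_0-2$ and $k_0-1$. At these two fixed indices, $h_k+h_{k+1}=O(\rho\delta)=o(\delta\ell_k)$. Thus (14) holds there, and with (7) it yields (12) at $k_0$.

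*The limit.* Since $\sum\ell_k<\infty$, both $x_k$ and $B_k$ converge, and $B_\infty^\top f(x_\infty)=0$. But (11) gives $|B_\infty^\top r_*|\ge c_1\rho\delta/2$. Therefore $|x_\infty-x^*|\ge c\rho\delta$, and $x_\infty$ is not stationary.

Finally, $h_k\asymp\rho\delta\ell_k$ for $k>k_0$. For Broyden's update, $\ell_k=y_k$ decreases geometrically. For the convex update, $y_k-y_{k+1}\asymp y_k^3\asymp\ell_k$, so $y_k\asymp k^{-1/2}$ and $\ell_k\asymp k^{-3/2}$. ∎

### Convergence of the Proposed Method

Let $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on $\xi_0,\dots,\xi_{k-1}$. This fixes $B_k$, $s_k$, $x_{k+1}$, $\bar B_{k+1}$ and $\tilde w_k$. In Algorithm 2.3 it also fixes $M_{k+1}$. We use two elementary facts about $\xi_k$.

**(P1)** A set that meets every line of some fixed direction in length at most $y$ has probability at most $Cy$.

**(P2)** If $\zeta$ is affine and $Z=\max_{|\xi|\le\theta}|\zeta(\xi)|>0$, then $|\zeta|\le yZ$ with probability at most $Cy$.

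The first is Fubini's theorem. For the second, either $\theta|\nabla\zeta|\ge Z/4$ and (P1) applies, or $|\zeta|\ge Z/2$ on the ball.

For Algorithm 2.2, define $E_k=B_k-J(x_k)$ and

$$N_k^2=\|\bar B_{k+1}-J(x_{k+1})\|^2+\theta^2|\tilde w_k|^2,\qquad V_k=N_k+h_k,\qquad W_k=V_k+\tfrac12\sum_{i<k}h_i .$$

Let $T$ be the first $k$ at which $W_k>\eta$ or the algorithm stops; in the latter case put $\tilde w_k=0$. Call step $k$ *steered* if $|\beta_k|\ge|u_k|$.

THEOREM 3.2. (BOUNDED DETERIORATION IN THE MEAN). *Assume* (H)*. Let $\eta$ be sufficiently small in terms of $J_*,\gamma,\theta$, and let $\rho,\delta\le\eta$. For $\delta$-accurate data and $k<T$,*

$$\mathbb E_kV_{k+1}\le V_k-\tfrac12h_k .$$

*If step $k$ is steered, then also $\mathbb E_kV_{k+1}\le(1-c)V_k$. Otherwise $h_{k+1}\le h_k/2$.*

PROOF. For $k<T$, the quantities $e_{k+1}$, $f_{k+1}$, $E_k$, $E_{k+1}$ and $w_k$ are $O(\eta)$. In particular, the next step is defined. We have

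$$\bar B_{k+1}-J(x_{k+1})=E_k(I-d_kd_k^\top)+O(h_k),\qquad |\tilde w_k|\le|E_kd_k|+Ch_k,$$

and so

$$N_k\le\left(\|E_k\|^2-(1-\theta^2)|E_kd_k|^2\right)^{1/2}+Ch_k .$$

The same inequality holds at $k+1$. Since $\xi_k$ has mean zero, $\mathbb E_k\|E_{k+1}\|^2\le N_k^2$. With $Q_k=\mathbb E_k|E_{k+1}d_{k+1}|^2$, Jensen's inequality gives

$$\mathbb E_kV_{k+1}\le\left(N_k^2-(1-\theta^2)Q_k\right)^{1/2}+C\,\mathbb E_kh_{k+1}. \tag{15}$$

In a degenerate step, $u_k^\top f_{k+1}$ is $0$ or $|u_k|^2$. Lemma 2.1 therefore gives $|p_k|\le C|u_k|+|\beta_k|$ in every case.

If the step is not steered, then $h_{k+1}\le C|u_k|\le C\eta h_k$, and the assertions follow from (15).

If it is steered, then $p=p_k/\beta_k$ is bounded and $h_{k+1}\le C|\beta_k|\le C\eta N_k$. Moreover $s_{k+1}/\beta_k=-A^{-1}(p+\xi_k)+O(\eta)$. With $D=\bar B_{k+1}-J(x_{k+1})$, this gives

$$|E_{k+1}d_{k+1}|\ge c\left|(D+\tilde w_k\xi_k^\top)A^{-1}(p+\xi_k)\right|-C\eta N_k .$$

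The polynomial on the right has quadratic part $\tilde w_k\,\xi^\top A^{-1}\xi$ and linear part $DA^{-1}\xi+\tilde w_k\,\xi^\top A^{-1}p$. Its coefficients therefore have norm at least $cN_k$. By equivalence of norms on quadratic polynomials, $Q_k\ge cN_k^2$ for small $\eta$. Now (15) gives $\mathbb E_kV_{k+1}\le(1-c)N_k$, which implies both assertions. ∎

This estimate will make the iterates converge. The following lemma identifies the limit.

LEMMA 3.3. (INSTABILITY OF FALSE LIMITS). *Let $J$ be locally Lipschitz on an open set. For Algorithms 2.2 and 2.3, there is probability zero that the iteration continues forever with all of the following properties.*

1. *The $x_k$ stay in a compact subset, and $B_k$, $M_k$, $M_k^{-1}$ are bounded.*
2. *$h_k\to0$ and $G_k^\top d_k\to0$. For Algorithm 2.2, also $w_k\to0$.*
3. *$\liminf|G_k|>0$.*

PROOF. Fix a compact subset $\mathcal D$ and an integer $\Lambda$; countably many choices suffice. Call step $k$ *stagnant*, and denote this event by $S_k$, if

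$$x_k\in\mathcal D,\quad \|B_k\|,\|M_k\|,\|M_k^{-1}\|\le\Lambda,\quad |G_{k+1}|\ge1/\Lambda,\quad h_k\le\eta,\quad|G_k^\top d_k|\le\eta .$$

We also require $|w_k|\le\eta$ for Algorithm 2.2, and $\|M_{k+1}\|,\|M_{k+1}^{-1}\|\le\Lambda$ for Algorithm 2.3. Here $\eta$ is a new small parameter, and constants do not depend on it. We must show that almost surely infinitely many steps are not stagnant.

Put $\Theta_k=|\tilde w_k^\top r_k|$ for Algorithm 2.2, and $\Theta_k=|\beta_k|$ for Algorithm 2.3. On $S_k$ we have $|f_{k+1}|\ge c$, so $r_k\neq0$ and $\Theta_k>0$. By (3), $\Theta_k$ and $\beta_k$ are $O(\eta)$. We shall prove that on $S_k$,

$$\mathbb P_k\left(S_{k+1},\ \Theta_{k+1}\le t\,\Theta_k\right)\le C\sqrt{\eta t}\qquad(t>0). \tag{16}$$

Drop the index $k+1$. Then $x$, $f=f(x)$ and $G$ are fixed, while $B,M,s,r,u$ are functions of $\xi=\xi_k$. The matrices $B$, $M$, $M^{-1}$ are uniformly bounded. Put $z=\tilde w_k^\top r$ for Algorithm 2.2, and $z=\beta_k$ for Algorithm 2.3.

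*The dependence of the step on $\xi$.* We claim that there are a vector $a$ and a number $Z>0$, independent of $\xi$, such that

$$\operatorname{dist}(s,\operatorname{span}a)\le C|z|,\qquad \mathbb P_k(|z|\le yZ)\le Cy,\qquad \Theta_k|s|\le C\eta Z\ \text{ if }|s|\le\eta. \tag{17}$$

For Algorithm 2.3, take $a=-M^{-1}p_k$ and $Z=|\beta_k|$. For a degenerate step of Algorithm 2.2, we have $|s|\le Ch_k$ and $|z|\asymp\Theta_k\asymp h_k$, so take $a=0$ and $Z=h_k$.

In the remaining case, put

$$v=d_k+\xi,\quad a=M_k^{-1}B_k^\top w_k,\quad \omega=|w_k-B_ka|^2,\quad \pi=w_k^\top r_k,$$

$$\alpha=1+a^\top v,\qquad \nu=v^\top M_k^{-1}v,\qquad \ell=h_k+v^\top s .$$

Then $r=r_k+B_ks+\ell w_k$, and the normal equation $B^\top r=0$ becomes

$$s=-\ell a-zM_k^{-1}v .$$

This is the first part of (17). Substitution in the definitions of $\ell$ and $z$ gives $\alpha\ell+\nu z=h_k$ and $\alpha z-\omega\ell=\pi$. Hence

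$$z=\frac{\alpha\pi+\omega h_k}{\alpha^2+\nu\omega},\qquad \ell=\frac{\alpha h_k-\nu\pi}{\alpha^2+\nu\omega}.$$

The denominator is $1+O(\eta)$. The numerator of $z$ is affine in $\xi$, with gradient $\pi a$. Let $Z$ be its largest absolute value on the ball. Then $Z\ge\theta|\pi||a|$, and if $a=0$, then $Z=|w_k^\top f_{k+1}|$. Thus $Z>0$, and (P2) gives the second part of (17). The third follows from $|\pi||s|\le C(|\ell|+|\pi|)Z\le C\eta Z$.

*A transverse direction.* Let $U$ be the set of $\xi$ for which $|s|\le\eta$ and $|G^\top s|\le\eta|s|$. It contains $S_{k+1}$. Put $\hat G=G/|G|$, and choose $c_0\in(0,\frac12)$ so that $G^\top M^{-1}q\ge c$ whenever $|q-\hat G|\le c_0$.

If $|\hat G^\top a|\le c_0|a|$, let $q$ be the projection of $\hat G$ onto $a^\perp$. Otherwise let $q=\hat G$; in this case (17) gives $|s|\le C\eta|s|+C|z|$ on $U$. In both cases,

$$|q^\top s|\le C|z|\quad\text{on }U .$$

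Let a prime denote differentiation with respect to $\xi$ in the direction $q$. For Algorithm 2.3, $s'=-zM^{-1}q$. For Algorithm 2.2, differentiating $B^\top r=0$ gives

$$s'=-M^{-1}\left(zq+B^\top\tilde w_k\,q^\top s\right),\qquad|\tilde w_k|\le\eta .$$

So in both cases, on $U$, we have $s'=-zM^{-1}q+O(\eta|z|)$. The vectors $u$, $Bs$ and $f(x+s)-f$ are $O(\eta)$ there, and their derivatives are $O(|z|)$. Since $B^\top f=-Ms=O(\eta)$,

$$(u^\top f)'=f^\top J(x+s)s'-f^\top Bs'-\beta_k\,q^\top s=-z\,G^\top M^{-1}q+O(\eta|z|).$$

It follows that each of the three functions

$$F=u^\top f,\qquad F=u^\top r,\qquad F=u^\top f(x+s)$$

satisfies $|F'|\ge c|z|$ on $U$.

The functions $s$ and $z$ are rational in $\xi$, of bounded degree. Hence $U\cap\{|z|>yZ\}$ meets each line parallel to $q$ in a bounded number of intervals, and $F$ is monotone on each. By (P1) and (17), with $y=\sqrt t$,

$$\mathbb P_k(\xi\in U,\ |F|\le tZ)\le Cy+Ct/y\le C\sqrt t. \tag{18}$$

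In particular, step $k+1$ is almost surely not both stagnant and degenerate. If it is stagnant and nondegenerate, then $\Theta_{k+1}\ge c|F|/|s|$ for one of the three functions, since the factor $b_{k+1}$ of Algorithm 2.3 is bounded. By (17), the inequality $\Theta_{k+1}\le t\Theta_k$ then forces $|F|\le C\eta tZ$. So (18) proves (16).

*Amplification.* Integrating (16), we obtain for small $\eta$

$$\mathbb E_k\left[1_{S_{k+1}}(\Theta_k/\Theta_{k+1})^{1/4}\right]\le\int_0^\infty\min\{1,C\sqrt\eta\,y^{-2}\}\,dy\le\tfrac12 .$$

Since $\Theta_i\le1$ on $S_i$, iteration gives

$$\mathbb P_k(S_{k+1}\cap\dots\cap S_{k+i})\le2^{-i}\,\Theta_k^{-1/4}\quad\text{on }S_k .$$

The right side tends to zero as $i\to\infty$. ∎

THEOREM 3.4. (LOCAL CONVERGENCE). *Assume* (H)*. There are $\rho_0>0$, $C$ and $\sigma<1$, depending only on $J_*,\gamma,\theta$, with the following property. Let $\rho\le\rho_0$, and take any $\delta$-accurate data with $B_0^\top f_0\ne0$. With probability at least $1-C\delta$, Algorithm 2.2 is well defined and either stops at $x^*$ or satisfies*

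$$\limsup_{k\to\infty}|x_k-x^*|^{1/k}\le\sigma .$$

*If $\rho=0$, the convergence on this event is Q-superlinear. For $\rho=0$ the same conclusions hold for Algorithm 2.3 with $R>\|J_*\|$, where $C$ may also depend on $R$.*

PROOF. Fix a small $\eta$ as in Theorem 3.2 and put $\rho_0=\eta$. We may assume $\delta\le\eta$. The process $W_{\min(k,T)}$ is a nonnegative supermartingale, and $W_0\le C\delta$. By the maximal inequality, it never exceeds $\eta$ with probability at least $1-C\delta/\eta$. We work on this event.

If the algorithm stops, it has found a stationary point near $x^*$, which must be $x^*$. Otherwise $T=\infty$ and $\sum h_k\le2\eta$, so $x_k$ converges. By (15), for $k<T$,

$$\mathbb E_kV_{k+1}\le V_k-\frac{1-\theta^2}{2\eta}Q_k+C\,\mathbb E_kh_{k+1}.$$

Also $\mathbb E\sum_{k\le T}h_k\le2W_0$. Summation gives $\mathbb E\sum_{k<T}Q_k<\infty$. Thus $E_kd_k\to0$ and $w_k\to0$ almost surely, and (3) gives $G_k^\top d_k\to0$. By Lemma 3.3, the limit is almost surely stationary, so it is $x^*$.

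*The linear rate.* We first show that if step $k<T$ is steered, then

$$\mathbb P_k(\text{step }k+1\text{ is not steered})\le CN_k^{1/2}. \tag{19}$$

Drop the index $k+1$, and write $N=N_k$, $\beta=\beta_k$, $J=J(x)$. We have $B=J+O(N)$, $|s|\le C|\beta|\le CN$ and $|u|\le CN|s|$. Also

$$s=\tilde s+O(N|\beta|),\qquad \tilde s=-(J^\top J)^{-1}(p_k+\beta\xi_k).$$

If step $k+1$ is not steered, then, whether or not it is degenerate, $|u^\top f|\le C|u||s|\le CN\beta^2$. By the normal equation,

$$u^\top f=\Psi(s)+O(N\beta^2),\qquad \Psi(s)=f^\top(f(x+s)-f)+|Js|^2 .$$

The function $\Psi$ is strongly convex because $|f|=O(\eta)$, and $\nabla\Psi(s)=G+O(|s|)$. An unsteered step therefore requires

$$|\Psi(\tilde s)|\le CN|\beta|(|\beta|+|G|).$$

Let $K$ be a large constant. If $|G|>K|\beta|$, the derivative of $\Psi(\tilde s)$ with respect to $\xi_k$ along $G/|G|$ has modulus at least $c|G||\beta|$. Then (P1) bounds the probability by $CN$. If $|G|\le K|\beta|$, we use that $\Psi(\tilde s)$ is strongly convex in $\xi_k$ with modulus $c\beta^2$. Then (P1) bounds the probability by $C\sqrt N$. This proves (19).

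By Theorem 3.2 and Jensen's inequality, $V_k^{1/2}$ is a supermartingale up to $T$, and it loses a fixed fraction in the mean at each steered step. So the sum of $V_k^{1/2}$ over steered steps $k<T$ has finite expectation. By (19), almost surely only finitely many steered steps are followed by unsteered ones.

If all late steps are unsteered, then eventually $h_{k+1}\le h_k/2$. Otherwise all steps from some $k_1$ on are steered. For fixed $k_1$, the expectation of $V_k$ on that event is at most $\eta(1-c)^{k-k_1}$. Markov's inequality and the Borel-Cantelli lemma give $V_k=O((1-c/2)^k)$ there. Summing the remaining steps proves the rate.

*Zero residual.* If $\rho=0$, then

$$(A+O(\eta))\,e_{k+1}=B_k^\top f_{k+1}=B_k^\top u_k=o(h_k).$$

Since $h_k\le|e_k|+|e_{k+1}|$, we get $|e_{k+1}|=o(|e_k|)$.

For Algorithm 2.3 with $\rho=0$ and $k\le T$, we have $M_k=A+O(\eta)$ and $s_k=-e_k+O(\eta|e_k|)$. For small $\eta$, every such step is accepted, $b_k=1$, and consecutive step lengths decrease by a factor $O(\eta)$. So (15) and the supermartingale argument apply. They give $w_k\to0$, and hence $M_k-B_k^\top B_k\to0$. Therefore $B_k^\top f_{k+1}=o(h_k)$, and we conclude as before. ∎

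### Convergence of the Damped Method

THEOREM 3.5. (GLOBAL CONVERGENCE). *Let $J$ be locally Lipschitz on $R^n$, and let $\{x:\phi(x)\le\phi(x_0)\}$ be bounded. For any $B_0$ with $B_0^\top f_0\ne0$, any $R\ge\|B_0\|$ and any $\theta\in(0,1)$, almost surely Algorithm 2.3 stops at a zero of $f$ or satisfies*

$$\liminf_{k\to\infty}|\nabla\phi(x_k)|=0 .$$

PROOF. The choice of $\mu_k$ gives $h_k\le2^{-j_k}R$. So all trial points lie in a fixed ball, on which $J$ is Lipschitz and $\|J\|\le\Gamma$, say. The quantities $\|B_k\|$, $b_k$ and $\mu_k$ have deterministic bounds depending on $j_k$.

Fix $\varepsilon>0$, and let $\Omega$ be the event that the iteration never stops and $|G_k|\ge\varepsilon$ for all large $k$. We show that $\Omega$ has probability zero. Whenever $|G_k|\ge\varepsilon$,

$$|f_k|\ge\varepsilon/\Gamma,\qquad \mu_kI\preceq M_k\preceq C\mu_kI,\qquad |g_k|\asymp\mu_kh_k,$$

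with constants independent of $j_k$.

*Runs of rejections are short.* Take $j^*$ so large that $j_k\ge j^*$ and $|G_k|\ge\varepsilon$ imply $\mu_k\ge\Gamma^2$. Suppose that such a step is rejected. Since

$$\phi(x_k+s_k)-\phi(x_k)\le-s_k^\top M_ks_k+u_k^\top f_k+\tfrac12\Gamma^2h_k^2,$$

we have $u_k^\top f_k>\mu_kh_k^2/4$. The step is therefore nondegenerate, and

$$\beta_k\ge c|g_k|,\qquad g_{k+1}=g_k+\beta_k(d_k+\xi_k).$$

Thus $g_{k+1}/\beta_k$ is a fixed bounded vector plus $\xi_k$. The matrix $M_{k+1}$ does not depend on $\xi_k$ and has bounded condition number. By (P2), there is $c_1>0$, independent of $j^*$, with

$$\mathbb P_k\left(|G_{k+1}^\top d_{k+1}|\ge c_1\right)\ge\tfrac12. \tag{20}$$

If this event occurs and step $k+1$ is also rejected, then (3) gives $c_1\le C\beta_{k+1}+C2^{-j^*}$. After enlarging $j^*$, we obtain $\beta_{k+1}\ge c_2>0$.

During a run of rejections the gradient $G$ is constant. For $j_k\ge j^*$, (3) gives

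$$\begin{aligned}\mathbb E_k|g_{k+1}-G|^2&\le|g_k-G|^2+2\beta_kd_k^\top(g_k-G)+(1+\theta^2)\beta_k^2\\ &\le|g_k-G|^2-\tfrac12(1-\theta^2)\beta_k^2+C4^{-j_k}.\end{aligned}$$

So the expected sum of $\beta_k^2$ over this part of the run is bounded. By (20), each of its rejections is followed, with probability at least $\frac12$, by an acceptance or by a rejection with $\beta_{k+1}\ge c_2$. Consequently, from any state with $|G_k|\ge\varepsilon$ and $j_k\le j$, the expected time to the next acceptance is at most a constant $C(j)$.

*The model gradient must vanish.* At any rejected step,

$$g_{k+1}=g_k+(w_k^\top f_k)d_k+\beta_k\xi_k,\qquad|w_k^\top f_k|\le|\beta_k| .$$

If $|\beta_k|\le|g_k|/4$, then $|g_{k+1}|\ge|g_k|/2$. Otherwise (P1) applies. In both cases,

$$\mathbb P_k(|g_{k+1}|<y|g_k|)\le Cy\qquad(0<y\le\tfrac12). \tag{21}$$

Fix $j$ and $\eta>0$, and suppose that

$$|G_k|\ge\varepsilon,\qquad j_k\le j,\qquad|g_k|\ge\eta. \tag{22}$$

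There is a fixed integer $l$ such that one of the next $l$ steps is accepted with probability at least $\frac34$. By (21), for a fixed small $y$, there is probability at most $\frac14$ that the model gradient first falls below $y^l\eta$ during the rejections among these steps. An accepted step $i$ decreases $\phi$ by at least $\frac14g_i^\top M_i^{-1}g_i$, and here $j_i\le j+l$. Hence (22) implies

$$\mathbb E_k[\phi(x_k)-\phi(x_{k+l})]\ge c(j,\eta)>0 .$$

These decrements sum to at most $l\phi(x_0)$. So (22) holds only finitely often, almost surely.

Thus, almost surely on $\Omega$ and for every $j$, we have $g_k\to0$ and $h_k\to0$ along the indices with $j_k\le j$. Also $\beta_k\to0$ along these indices. Indeed, by (5), $|g_{k+1}|\ge c|\beta_k|$ with conditional probability at least $\frac12$, while $j_{k+1}\le j+1$, so the conditional Borel-Cantelli lemma applies. Since $|w_k^\top f_{k+1}|\le b_k|\beta_k|$, (3) now gives

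$$G_k^\top d_k\to0\quad\text{along the indices with }j_k\le j. \tag{23}$$

*Conclusion.* By (20), (23) and the conditional Borel-Cantelli lemma, almost surely on $\Omega$ only finitely many steps with $j_k=j^*$ are rejected. Every run of rejections is finite there, so eventually $j_k\le j^*$. All three properties in Lemma 3.3 then hold. Hence $\Omega$ has probability zero. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. ∎

If the minimizer is the only stationary point in the level set, monotonicity of $\phi(x_k)$ shows that the iterates reach it or converge to it almost surely. This covers every linear least-squares problem of full rank, however inaccurate $B_0$ is.

### Comparison of the Convergence Rates

For the problems and starting data covered by both Theorem 3.1 and Theorem 3.4, the same step (2) gives the outcomes in Table 1.

Table 1. QGN methods at a small nonzero residual.

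| Update | Limit | Rate |
|---|---|---|
| Broyden | Not stationary | R-linear |
| Convex | Not stationary | Steps of order $k^{-3/2}$ |
| Random | $x^*$, with probability at least $1-C\delta$ | R-linear |

The constants in Theorem 3.4 depend on $\theta$ and have not been optimized. Theorem 3.5 gives no rate and does not assert that every limit point is stationary. All results assume exact arithmetic, and we have made no computational tests.
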